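# How Much Better Is the Bayes Point? Sharp Exponents for Margin Machines in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel classifier can be obtained by averaging over version space, which gives the Bayes point, or by optimising a function of the margins, as Support Vector Machines (SVMs) do. We determine how much the second approach can lose. The kernel is normalised, classifiers have no offset, and the labels are given without noise by a target drawn from the isotropic prior. Let $\varepsilon$ be the expected logarithm of the inverse volume of version space, divided by the sample size $\ell$. The Bayes point is known to have expected error at most $\varepsilon$.

We prove three bounds on the expected error, valid for every input distribution up to a factor $O(\ln^3\ell)$. They are $\ell^{1/3}\varepsilon$ for the hard margin SVM, $\varepsilon^{3/4}$ for a suitably tuned soft margin SVM, and $\varepsilon^{6/7}$ for the maximiser of the harmonic mean of the margins. All three exponents are sharp in the worst case over input distributions. Moreover, no norm-regularised convex non-increasing margin loss improves on $6/7$, even if it is chosen with knowledge of the sample and the target. For one fixed distribution the Bayes point has error at most $\ell^{-1+o(1)}$, while the three machines have errors $\ell^{-2/3+o(1)}$, $\ell^{-3/4+o(1)}$ and $\ell^{-6/7+o(1)}$.

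## 1 Introduction

Herbrich, Graepel and Campbell [8] proposed replacing the SVM by the centre of mass of *version space*, the set of classifiers consistent with the training data. As is customary, we call this centre the Bayes point. They argued that the SVM is a poor substitute for it when version space is irregular. In their experiments the Bayes point usually beat the hard margin SVM, and a soft margin narrowed the gap. This raises two questions. How large can the advantage be? Can it be removed by tuning the SVM, or by using a better loss?

For isotropic inputs in dimension $d$ the advantage is small. When $\ell/d$ is large, statistical mechanics gives errors of about $0.44\,d/\ell$ for the Bayes point and $0.50\,d/\ell$ for the SVM (see [8, 15]), and a well chosen loss closes the gap [2, 10]. Learning curves for Gaussian features with a power law spectrum are calculated in [4]. These results concern particular input distributions. The sharp distribution-free bounds for SVMs depend on the dimension [3] or on the margin [11], and make no comparison with Bayesian learning. The lower bounds for convex surrogate losses in [5, 12] rely on noisy labels.

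We answer both questions for arbitrary normalised kernels and input distributions, with the target drawn from the prior. Our yardstick is the quantity $\ln(1/\mathrm{vol})$ of version space, which [8] treats as an effective VC dimension. Write $\varepsilon$ for its expectation per example. Up to logarithmic factors, the largest possible expected errors are as follows.

| Classifier | Worst expected error, given $\ell$ and $\varepsilon$ |
|---|---|
| Bayes point | at most $\varepsilon$ (known) |
| Hard margin SVM | $\min(1,\ell^{1/3}\varepsilon)$ |
| Soft margin SVM, best parameter | $\varepsilon^{3/4}$ |
| Best convex non-increasing margin loss | $\varepsilon^{6/7}$ |

Thus averaging can improve the exponent of the learning curve, and no loss in this class recovers all of the improvement. The last row is attained by the separable form of distance weighted discrimination [14], which has no parameter to tune.

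To our knowledge, both the upper and the lower bounds in the last three rows are new. For comparison, the usual margin bounds, applied to a multiple of the Bayes point, give only $\varepsilon^{1/3}$ for the soft margin SVM and nothing useful for the hard margin SVM.

Section 2 describes the classifiers. Section 3 presents two tools: a count of leave-one-out errors in terms of an arbitrary subspace, and a way of constructing a subspace from the entropy of the labels. Sections 4 and 5 contain the upper and lower bounds. The longer proofs are in the appendix.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Entropies are in nats, and $h$ is the binary entropy function. The distance from $x$ to a subspace $U$ is $\mathrm{dist}(x,U)$, and $\mathrm{sign}(0)=+1$.

## 2 Two Ways of Choosing a Linear Classifier

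We identify each input with its feature vector $x$ in a separable Hilbert space $\mathcal F$, and assume $\|x\|=1$. The target $g$ has independent standard normal coordinates in an orthonormal basis of $\mathcal F$. In finite dimension its direction is uniform on the sphere. In infinite dimension $\langle g,x\rangle$ is the Gaussian process whose covariance is the kernel.

The inputs $x_1,\dots,x_\ell$ are drawn independently from a distribution $P$, independently of $g$, and are labelled by $y_i=\mathrm{sign}\langle g,x_i\rangle$. We denote this training set by $S$ and put $z_i=y_ix_i$. The generalisation error of $w\in\mathcal F$ is
$$R(w)=P\{x:\mathrm{sign}\langle w,x\rangle\ne\mathrm{sign}\langle g,x\rangle\}.$$
Expectations are over both the target and the inputs.

### 2.1 Margin Machines

**Definition 1.** A *margin machine* returns a minimiser of
$$\tfrac12\|w\|^2+\sum_i\psi(\langle w,z_i\rangle),\tag{1}$$
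where $\psi:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex, non-increasing and not identically infinite.

The regularisation parameter is absorbed into $\psi$. The definition covers the logistic, exponential and logarithmic barrier losses, as well as the following three machines.

- The *hard margin SVM* $w_0$ has $\psi=0$ on $[1,\infty)$ and $\psi=\infty$ elsewhere.
- The *soft margin SVM* $w_\lambda$ has $\psi(t)=(1-t)_+^p/(p\lambda)$, where $\lambda>0$ and $p\in\{1,2\}$. The case $p=2$ is the one used in [8].
- The *harmonic machine* $w_{\rm har}$ has $\psi(t)=\kappa/t$ for $t>0$ and $\psi=\infty$ elsewhere. Its direction maximises the harmonic mean of the normalised margins and does not depend on $\kappa>0$.

Write $t_i=\langle w,z_i\rangle$. The sample is almost surely strictly separable, so some vector has all its margins in the interior of the domain of $\psi$. The optimality conditions for (1) therefore give coefficients with $-\alpha_i\in\partial\psi(t_i)$ and
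$$w=\sum_i\alpha_iz_i,\qquad\alpha_i\ge0,\qquad t_i<t_j\ \Rightarrow\ \alpha_i\ge\alpha_j.\tag{2}$$
For every SVM, $\alpha_i>0$ implies $t_i\le1$. If $\lambda>0$ and $t_i<1$, then $\alpha_i=(1-t_i)^{p-1}/\lambda$.

### 2.2 The Bayes Point

Let $\mathrm{vol}(S)$ be the prior probability of the observed labels, that is, the normalised volume of version space. Define
$$H_\ell=\mathbb E\ln\frac1{\mathrm{vol}(S)},\qquad\varepsilon_\ell=\frac{H_\ell}{\ell}.$$
Then $H_\ell$ is the entropy of the labels given the inputs, and $\ln2\le H_\ell\le\ell\ln2$. The Bayes point is $w_{\rm cm}=\mathbb E[g\mid S]$. It lies in the span of the inputs and has the direction of the centre of mass of version space.

We use three standard facts about log-concave densities.

- Their linear images are log-concave [13].
- A log-concave random variable lies on either side of its mean with probability at least $1/e$ [13].
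- A non-negative log-concave random variable $X$ satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ [9].

Let $b_\ell$ be the least expected error of any learning rule with $\ell$ examples, and let $\bar b_\ell=(b_0+\dots+b_{\ell-1})/\ell$. The next theorem combines arguments of Haussler, Kearns and Schapire [7] and of Gilad-Bachrach, Navot and Tishby [6].

**Theorem 1.** *The sequence $\varepsilon_\ell$ is non-increasing, and*
$$\mathbb ER(w_{\rm cm})\le\varepsilon_\ell,\qquad\bar b_\ell\le\varepsilon_\ell\le h(\bar b_\ell).$$

*Proof.* Let $q$ be the posterior probability that $w_{\rm cm}$ misclassifies a new input $x$. Then $H_{\ell+1}-H_\ell=\mathbb Eh(q)$. These increments are non-increasing by exchangeability. Hence $\varepsilon_\ell$ is non-increasing and $\mathbb Eh(q)\le\varepsilon_\ell$.

The posterior law of $\langle g,x\rangle$ is log-concave with mean $\langle w_{\rm cm},x\rangle$, so $q\le1-1/e$. In this range $q\le h(q)$, which gives the first inequality. Finally $b_\ell=\mathbb E\min(q,1-q)$, so $b_\ell\le\mathbb Eh(q)\le h(b_\ell)$. Averaging over sample sizes and using the concavity of $h$ completes the proof. □

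Up to a logarithm, $\varepsilon_\ell$ is therefore the running average of the optimal learning curve.

## 3 Leave-One-Out Errors and Subspaces

In this section we fix $n\ge2$ inputs and replace $g$ by its projection onto their span. Let $Y$ be the vector of labels and $H$ its entropy. Put
$$g_i=\langle g,x_i\rangle,\qquad m=\mathbb E[g\mid Y],\qquad m_i=\langle m,z_i\rangle=\mathbb E\big[|g_i|\,\big|\,Y\big].$$

**Lemma 1.** *We have $\mathbb E\|m\|^2\le2H$ and $\|m\|^2\le n$. For all $t>0$, $\Pr(m_i\le t)\le4t$.*

*Proof.* By Jensen's inequality,
$$e^{\|m\|^2}\le\mathbb E[e^{\langle m,g\rangle}\mid Y]\le e^{\|m\|^2/2}/\mathrm{vol}(S),$$
which gives the first claim. The norm of $g$ is independent of $Y$, so $\|m\|^2\le\mathbb E\|g\|^2\le n$. If $m_i\le t$, then $|g_i|\le2t$ with conditional probability at least $1/2$. The unconditional probability of that event is at most $2t$. □

For a margin machine, let $w^{(i)}$ be the solution with example $i$ removed. Call $i$ a *leave-one-out error* if $\langle w^{(i)},z_i\rangle\le0$.

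The span bound of Vapnik and Chapelle [17] tests each example against a constrained span of the other support vectors. The next lemma counts the errors together, which allows the subspace to be chosen freely.

**Lemma 2.** *Let $z_1,\dots,z_n$ be strictly separable vectors of any lengths. Consider the hard margin SVM, the soft margin SVM with $p=1$, or the harmonic machine. Let $J$ be a non-empty set of leave-one-out errors. In the soft margin case, assume $\alpha_i\le1/(2\lambda)$ for all $i\in J$.*

*Then for $i\in J$ we have $t_i>0$ and $\beta_i:=\alpha_it_i\ge t_i^2/\|z_i\|^2$, with $t_i=1$ for the SVMs. For every subspace $U$,*
$$|J|\le20\Big(1+\log_2\frac{\max_J\beta_i}{\min_J\beta_i}\Big)\dim U+4\sum_{i\in J}\frac{\alpha_i}{t_i}\,\mathrm{dist}(z_i,U)^2.\tag{3}$$

The proof is in Appendix A. We shall use a subspace that depends on the target and approximates an input more closely the nearer it lies to the decision boundary. Put $\Lambda=8\sqrt{\ln n}$ and $\tau=n^{-7}$.

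**Lemma 3.** *For every $L\ge\Lambda$ there is a subspace $U_L(g)$, depending measurably on $g$ and the inputs, such that*
$$\mathbb E\dim U_L(g)\lesssim LH\ln n$$
*and, with probability at least $1-2n^{-7}$,*
$$\mathrm{dist}(x_i,U_L(g))\le\max(\tau,\,2|g_i|/L)\quad\text{for all }i.\tag{4}$$

The proof is in Appendix B.1. The exponents below depend on the dimension growing only linearly in $L$.

## 4 Upper Bounds on the Generalisation Error

**Theorem 2.** *For every distribution $P$ on the unit sphere of $\mathcal F$ and every $\ell\ge2$, with the target drawn from the prior,*
$$\mathbb ER(w_\lambda)\lesssim\varepsilon_\ell^{3/4}\ln^3\ell\qquad\text{for }\lambda=\varepsilon_\ell^{5/4},\ p\in\{1,2\},\tag{5}$$
$$\mathbb ER(w_{\rm har})\lesssim\varepsilon_\ell^{6/7}\ln^3\ell,\tag{6}$$
$$\mathbb ER(w_0)\lesssim\ell^{1/3}\varepsilon_\ell\ln^3\ell.\tag{7}$$

The three proofs share the following preparation. Put $n=\ell+1$ and $\varepsilon=\varepsilon_\ell$. We may assume that $n$ is large. We have $1/(2n)\le\varepsilon<1$, and Theorem 1 gives $\mathbb EH=H_n\le n\varepsilon$.

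Let $k$ be the number of leave-one-out errors on $n$ examples. By exchangeability, the expected error with $\ell$ examples is at most $\mathbb Ek/n$. For the solution $w$ on all $n$ examples, set
$$\gamma=\min_i|g_i|,\qquad A=\sum_i\alpha_i,\qquad W=\langle w,g\rangle=\sum_i\alpha_i|g_i|.$$

Call the outcome *regular* if
$$\gamma\ge n^{-2},\qquad\min_im_i\ge n^{-2},\qquad\|g\|\le n,\qquad\max_i|g_i|\le\Lambda,$$
and (4) holds for each subspace that we use. By Lemmas 1 and 3 and elementary Gaussian estimates, the other outcomes have probability $O(1/n)$. They contribute $O(1)$ to $\mathbb Ek$, which is harmless because $n\varepsilon\ge1/2$.

For an SVM, the optimality conditions give
$$A=\|w\|^2+\sum_i\alpha_i(1-t_i)_+.$$
Hence $\|w\|^2\le A$, and $A$ is at most twice the minimum of (1). Evaluating (1) at $g/\gamma$ shows that $A\le n^6$ on regular outcomes.

### 4.1 Application to Soft Margin SVMs

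Take $L=\varepsilon^{-1/4}$. If $L<\Lambda$, the right side of (5) is bounded below by a constant and there is nothing to prove. Otherwise let $U=U_L(g)$.

For $p=1$, at most $2\lambda A$ indices have $\alpha_i>1/(2\lambda)$. We apply Lemma 2 to the remaining errors.

For $p=2$, the machine is the hard margin SVM for the vectors $(z_i,\sqrt\lambda\,e_i)$, where the $e_i$ are new orthonormal directions. It has the same coefficients and the same leave-one-out errors. We apply Lemma 2 to these vectors, whose squared distances to $U$ are larger by $\lambda$.

In both cases $1/2\le\beta_i\le n^6$ on regular outcomes. By (4), $\sum_i\alpha_i\mathrm{dist}(x_i,U)^2\le\tau^2A+4\Lambda W/L^2$. Therefore
$$k\lesssim(\ln n)\dim U+\lambda A+\Lambda W/L^2+1.\tag{8}$$

Now evaluate (1) at $sm$, where $s=\varepsilon^{-3/4}$. Lemma 1 gives
$$\mathbb EA\le s^2\,\mathbb E\|m\|^2+\frac2\lambda\sum_i\Pr(m_i\le1/s)\le2s^2n\varepsilon+\frac{8n}{s\lambda}=10\,n\varepsilon^{-1/2}.$$
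Since $w$ is determined by the inputs and labels,
$$\mathbb EW=\mathbb E\langle w,m\rangle\le(\mathbb EA\cdot\mathbb E\|m\|^2)^{1/2}\lesssim n\varepsilon^{1/4}.$$
Substituting these estimates and Lemma 3 into (8) gives $\mathbb Ek\lesssim n\varepsilon^{3/4}\ln^2n$. This proves (5). □

### 4.2 Application to the Harmonic Machine

We are free to take $\kappa=\varepsilon$, so that $\alpha_i=\varepsilon/t_i^2$. Let $L=\varepsilon^{-1/7}$. As before we may assume $L\ge\Lambda$, and we put $U=U_L(g)$. Evaluating (1) at $m$ gives
$$\tfrac12\|w\|^2+\varepsilon\sum_i\frac1{t_i}\le\tfrac12\|m\|^2+\varepsilon\sum_i\frac1{m_i}.\tag{9}$$

Let $\mathcal A$ be the event $\min_im_i\ge n^{-2}$, which is determined by the inputs and labels. On $\mathcal A$ the right side of (9) is at most $2n^3$, so
$$n^{-4}/4\le t_i\le2n^{3/2}.$$
Thus the logarithm in (3) is $O(\ln n)$, and $\tau^2\sum_i\alpha_i/t_i\lesssim1$.

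Lemma 1 gives $\mathbb E[1_{\mathcal A}/m_i]\le\int_0^{n^2}\min(1,4/u)\,du\lesssim\ln n$. Together with (9), this yields
$$\mathbb E[1_{\mathcal A}W]=\mathbb E[1_{\mathcal A}\langle w,m\rangle]\le\tfrac12\mathbb E\big[1_{\mathcal A}(\|w\|^2+\|m\|^2)\big]\lesssim n\varepsilon\ln n.\tag{10}$$

At most $LW$ indices have $\alpha_i|g_i|>1/L$. On regular outcomes, every other index satisfies
$$\frac{\alpha_i}{t_i}\cdot\frac{g_i^2}{L^2}=\frac{(\alpha_i|g_i|)^{3/2}|g_i|^{1/2}}{\varepsilon^{1/2}L^2}\le\frac{\Lambda^{1/2}\alpha_i|g_i|}{\varepsilon^{1/2}L^{5/2}}=\Lambda^{1/2}L\,\alpha_i|g_i|.$$
Applying Lemma 2 to the errors among these other indices gives
$$k\lesssim(\ln n)\dim U+\Lambda^{1/2}LW+1.$$
By Lemma 3 and (10), $\mathbb Ek\lesssim Ln\varepsilon\ln^2n$. This proves (6). □

### 4.3 Application to Hard Margin SVMs

Here $W$ can be very large when $\gamma$ is small. We first show that their product is controlled:
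$$\mathbb E[\gamma W]\le4n\varepsilon.\tag{11}$$

Condition on the inputs and labels, and let $j$ minimise $m_j$. The vector $m/m_j$ is feasible, so $\|w\|\le\|m\|/m_j$. Both $\langle g,z_j\rangle\ge\gamma$ and $W$ are non-negative and log-concave. Cauchy–Schwarz and the moment inequality in Section 2.2 give
$$\mathbb E[\gamma W\mid Y]\le2m_j\langle w,m\rangle\le2\|m\|^2.$$
Now (11) follows from Lemma 1.

We next make the accuracy of the subspace depend on $\gamma$. To control the correlation between $\gamma$ and the dimension, we build the subspace from a perturbed target.

Let $g'$ be an independent copy of $g$. For $\delta=2^{-j}$ with $0\le j\le\lceil2\log_2n\rceil$, put
$$g^\delta=\sqrt{1-\delta^2}\,g+\delta g',$$
which is again a standard Gaussian vector. Let $r_\delta$ be the least integer $r\ge0$ with $\delta4^{-r}\le n\gamma$, and set
$$U^\delta=U_L(g^\delta)\qquad\text{with }L=2^{r_\delta}n^{1/3}.$$

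Given $g^\delta$, each $g_i$ is normal with standard deviation $\delta$. A union bound therefore gives $\Pr(r_\delta=r\mid g^\delta)\le4^{1-r}$. By Lemma 3,
$$\mathbb E\dim U^\delta\lesssim\sum_{r\ge0}4^{1-r}\,2^rn^{1/3}\,n\varepsilon\ln n\lesssim n^{4/3}\varepsilon\ln n.\tag{12}$$

When $\gamma\ge n^{-2}$, only $O(\ln^2n)$ pairs $(\delta,r)$ can occur. We include in the definition of a regular outcome that (4) holds for each of them, with $g^\delta$ in place of $g$, and that $\max_i|\langle g',x_i\rangle|\le\Lambda$. The exceptional probability is still $O(1/n)$.

On regular outcomes the indices are partitioned by the sets
$$I_1=\{i:|g_i|>1/2\},\qquad I_\delta=\{i:\delta/2<|g_i|\le\delta\}\quad(\delta<1).$$
For $i\in I_\delta$ we have $|\langle g^\delta,x_i\rangle|\le2\Lambda\delta$ and $\delta\le2|g_i|$. Hence
$$\mathrm{dist}(x_i,U^\delta)^2\le\tau^2+\frac{16\Lambda^2\delta^2}{4^{r_\delta}n^{2/3}}\le\tau^2+32\Lambda^2n^{1/3}\gamma|g_i|.$$

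Apply Lemma 2 to the errors in each $I_\delta$, noting that $1\le\beta_i\le n^6$. Summing over $\delta$ gives
$$k\lesssim(\ln n)\sum_\delta\dim U^\delta+\Lambda^2n^{1/3}\gamma W+1.$$
By (11) and (12), $\mathbb Ek\lesssim n^{4/3}\varepsilon\ln^3n$. This proves (7) and completes the proof of Theorem 2. □

Theorems 1 and 2 give a direct comparison of learning curves.

**Corollary 1.** *Suppose that $b_\ell=O(\ell^{-\beta})$, where $0<\beta\le1$. Up to logarithmic factors, the expected errors of the harmonic machine, the soft margin SVM in (5) and the hard margin SVM are $O(\ell^{-6\beta/7})$, $O(\ell^{-3\beta/4})$ and $O(\ell^{1/3-\beta})$, respectively. In particular, the expected error of the hard margin SVM tends to zero if $\beta>1/3$.*

## 5 Lower Bounds on the Generalisation Error

We now show that the exponents in Theorem 2 cannot be improved, whatever the order of magnitude of $\varepsilon_\ell$.

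**Theorem 3.** *There are constants $c,C>0$ with the following property. For all integers $\ell$ and $B$ with $1\le B\le\ell/C$, there is a distribution on a finite-dimensional sphere for which*
$$cB\le H_\ell\le CB\ln\ell.$$
*For this distribution, each of the following events has probability at least $c$ over the target and the sample.*

1. *The hard margin SVM has error at least $c\min(1,B\ell^{-2/3})$.*
2. *Every SVM, for all $\lambda\ge0$ and $p\in\{1,2\}$, has error at least $c(B/\ell)^{3/4}$.*
3. *Every margin machine has error at least $c(B/\ell)^{6/7}$.*

The last two events concern all parameters and all losses simultaneously, so no method of selection avoids them. With $B=\lfloor\ell^{2/3}\rfloor$, the hard margin SVM has constant expected error while the Bayes point has expected error $O(\ell^{-1/3}\ln\ell)$.

The gap also occurs for a distribution that does not depend on $\ell$.

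**Theorem 4.** *There is a distribution on the unit sphere of a separable Hilbert space for which $\mathbb ER(w_{\rm cm})\lesssim(\ln^4\ell)/\ell$ and, as $\ell\to\infty$,*
$$\mathbb ER(w_0)=\ell^{-2/3+o(1)},\qquad\mathbb ER(w_\lambda)=\ell^{-3/4+o(1)},\qquad\mathbb ER(w_{\rm har})=\ell^{-6/7+o(1)}.$$
*Here $\lambda$ is as in (5). No choice of $\lambda$ improves the second exponent, and no choice of margin machine improves the third, even if the choice depends on the sample and the target.*

### 5.1 The Construction

One part of the data forces the machine to put a large weight on a direction $\xi$. A small cluster of examples is opposed to $\xi$. The machine fits the observed members of the cluster with the help of small features private to each of them, and misclassifies the unobserved members.

Memorisation of a minority group is familiar from Sagawa et al. [16]. Here it has to arise for a random isotropic target, at little cost in entropy.

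All named directions below are orthonormal. We use three uniform distributions.

- A *cluster of size $M\ge2$* consists of the points
$$\sqrt{1-M^{-2}}\;\frac{v-\xi}{\sqrt2}+\frac{e_j}M,\qquad j=1,\dots,M.$$
 The directions $v,e_1,\dots,e_M$ are used by this cluster only.
- A *ring* is the unit circle in the span of $\xi$ and $\xi'$.
- A *double ring of width $\delta$* consists of the points
$$\sqrt{1-\delta^2}\,(\xi_1\cos\theta+\xi_2\sin\theta)+\sigma\delta\xi,\qquad\theta\in[0,2\pi),\ \sigma=\pm1.$$

A *module* with parameter $N$ is a mixture of one ring or double ring with one or more clusters, all sharing $\xi$. Each cluster has weight $M/(16N)$ within the module. The ring or double ring has the remaining weight, which is at least $1/2$. With $K=10^7$, there are three types.

| Type | Cluster size $M$ | Number of clusters | Remaining part |
|---|---|---|---|
| I | $\lfloor(N/K)^{1/3}\rfloor$ | $B'$, where $1\le B'\le N^{2/3}$ | double ring, $\delta=1/(2M^3)$ |
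| II | $\lfloor N^{1/4}\rfloor$ | 1 | double ring, $\delta=1/(1000M^3)$ |
| III | $\lfloor(N/K)^{1/7}\rfloor$ | 1 | ring |

**Lemma 4.** *Let $N$ exceed a sufficiently large absolute constant. Suppose that a module is orthogonal to the rest of the distribution and has mass $\omega$, where $N\le\ell\omega\le4N$. With probability at least $c$, the error conditional on the module is at least*

- *$cB'N^{-2/3}$ for the hard margin SVM, in type I;*
- *$cN^{-3/4}$ for all SVMs simultaneously, in type II;*
- *$cN^{-6/7}$ for all margin machines simultaneously, in type III.*

The proof is in Appendix B.2.

Modules have little entropy. A ring or double ring spans at most three dimensions, so its training points admit at most $\ell^2$ labellings of positive probability. It contributes at most $2\ln\ell$ to $H_\ell$.

Each label in a cluster differs from $\mathrm{sign}\langle g,v-\xi\rangle$ with probability $\arcsin(1/M)/\pi\le1/(2M)$. The joint entropy of its $M$ labels is therefore at most
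$$\ln2+Mh\big(1/(2M)\big)\lesssim\ln M.\tag{13}$$

### 5.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take mutually orthogonal modules as follows.

- There is one of type I, with mass $1/3$, $N=\ell/3$ and $B'=\min(B,\lfloor N^{2/3}\rfloor)$.
- There are $B$ of type II and $B$ of type III, each with mass $1/(3B)$ and $N=\ell/(3B)$.

Subadditivity of entropy gives $H_\ell\lesssim B\ln\ell$. Labels in different modules are independent, and each module that receives an example contributes at least $\ln2$. Hence $H_\ell\ge cB$.

The first assertion is Lemma 4. For the second, count the modules of type II for which the event in Lemma 4 occurs. This count lies in $[0,B]$ and has mean at least $cB$, so it is at least $cB/2$ with probability at least $c/2$. Summing the errors over those modules proves the assertion. The same argument applies to type III. □

*Proof of Theorem 4.* For each $j\ge j_0$ take one module of each type, with $N=2^j$, $B'=1$ and mass $\omega_j$ proportional to $e^{-\sqrt j}$. All modules are mutually orthogonal, and $j_0$ is a large constant.

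By (13), a module with index $j$ contributes $O(j+\ln\ell)$ to $H_\ell$. The modules with $j>4\ln^2\ell$ together receive $O(1)$ examples in expectation, and each example contributes at most $\ln2$. Thus $H_\ell\lesssim\ln^4\ell$, and Theorems 1 and 2 give all the upper bounds.

Successive terms of the increasing sequence $2^j/\omega_j$ have ratio below $4$. For every large $\ell$ there is therefore a $j$ with $2^j\le\ell\omega_j\le4\cdot2^j$. For this index, $2^j\le\ell$ and $\omega_j=\ell^{-o(1)}$. Lemma 4, applied to its three modules, gives the lower bounds. □

## 6 Discussion and Conclusion

For noise-free targets drawn from the isotropic prior, we have determined the largest possible errors of margin machines in terms of the volume of version space, up to logarithms. The worst case follows the ordering seen in the experiments of [8]. The hard margin SVM loses most, and a soft margin recovers part of the loss.

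Changing the loss recovers more. The benefit of polynomial tails has been noted in a different setting by Wang et al. [18]. Here the loss $1/t$ attains the best exponent of any margin machine, and a polynomial gap to the Bayes point still remains. The lower bound for type III uses only property (2), that a smaller margin never receives a smaller non-negative coefficient. Any method that is to match the Bayes point on all distributions must give up this property.

The lower bounds do not cover losses that increase at large margins, unregularised offsets, or methods that learn the kernel. Nor do we claim that the exponents of Corollary 1 are sharp for fixed distributions with $\beta<1$. Theorem 3 prescribes the entropy at one sample size, whereas a power law constrains it at all sample sizes.

## A Geometry of Leave-One-Out Errors

This appendix proves Lemma 2. Each error supplies a vector that nearly singles out its example. Few such vectors can exist if the examples are close to a subspace of small dimension.

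### A.1 One Vector for Each Error

Fix $i\in J$. Let $\alpha'_j$ and $t'_j$ be the coefficients and margins of $w^{(i)}$, and put $\Delta=w^{(i)}-w$. Then $\Delta=\sum_{j\ne i}(\alpha'_j-\alpha_j)z_j-\alpha_iz_i$. Taking the inner product with $\Delta$ gives
$$\|\Delta\|^2+\sum_{j\ne i}(\alpha_j-\alpha'_j)(t'_j-t_j)=\alpha_i(t_i-t'_i).\tag{14}$$
Every summand is non-negative because $\psi$ is convex.

Let $\chi(u)=\min(|u|,u^2)$. We claim that for $j\in J\setminus\{i\}$ the summand is at least $\frac34\beta_j\chi(u_j)$, where $u_j=(t'_j-t_j)/t_j$.

Consider first the SVMs. If $\alpha_j=0$, then $w^{(j)}=w$ and $t_j\ge1$, so $j$ is not an error. Thus every $j\in J$ has $\alpha_j>0$, and in the soft case also $\alpha_j<1/\lambda$. It follows that $t_j=1$. If $t'_j>1$, then $\alpha'_j=0$. If $t'_j<1$, which is possible only in the soft case, then $\alpha'_j=1/\lambda\ge2\alpha_j$. In either case the summand is at least $\alpha_j|u_j|$.

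For the harmonic machine, $u_j>-1$ and the summand equals
$$\beta_ju_j\big(1-(1+u_j)^{-2}\big).$$
For $u\ge0$ we have $1-(1+u)^{-2}\ge\frac34\min(u,1)$. For $-1<u<0$ we have $(1+u)^{-2}-1\ge2|u|$. This proves the claim.

Put $\bar z_j=z_j/t_j$ for $j\in J$. Let $a=(t_i-t'_i)/t_i\ge1$ and $d_i=\Delta/a$. Divide (14) by $a$ and use $\chi(u/a)\le\chi(u)/a$. This gives
$$\langle d_i,\bar z_i\rangle=-1,\qquad\|d_i\|^2+\tfrac34\sum_{j\in J\setminus\{i\}}\beta_j\chi(\langle d_i,\bar z_j\rangle)\le\beta_i.\tag{15}$$
In particular, $\beta_i\ge\|d_i\|^2\ge t_i^2/\|z_i\|^2$.

### A.2 Counting the Vectors

The argument is a perturbed form of the standard lower bound on rank in terms of trace and Frobenius norm (see [1]).

Partition $J$ into at most $1+\log_2(\max\beta_i/\min\beta_i)$ classes, within each of which the $\beta_i$ differ by a factor of at most two. Fix a class with $q$ members. Let $D$ and $Z$ have the vectors $d_i$ and $\bar z_i$ of this class as their columns, and put $G=-D^{\mathsf T}Z$.

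By (15), $G_{ii}=1$ and $\sum_{j\ne i}\chi(G_{ij})\le3$. Thus $|G_{ij}|\le3$ and $G_{ij}^2\le3\chi(G_{ij})$. It follows that $\|G\|_F^2\le10q$.

Write $Z=Z_U+Z_\perp$ for the orthogonal decomposition of the columns along $U$. Let $\Pi$ be the orthogonal projection onto the range of $D^{\mathsf T}Z_U$. Its rank is at most $\dim U$. Put $T=\sum\beta_i\,\mathrm{dist}(\bar z_i,U)^2$, with the sum taken over the class. Then
$$\begin{aligned}q=\mathrm{tr}\,G&=\mathrm{tr}(\Pi G)-\mathrm{tr}\big((I-\Pi)D^{\mathsf T}Z_\perp\big)\\&\le\|\Pi\|_F\|G\|_F+\|D\|_F\|Z_\perp\|_F\\&\le\sqrt{10\,q\dim U}+\sqrt{2qT}.\end{aligned}$$
Hence $q\le20\dim U+4T$. Summing over the classes proves (3). □

## B Proofs

### B.1 From Entropy to a Subspace

We prove Lemma 3 by revealing selected values $g_i$ one at a time. Start with $U=\{0\}$. At each stage let $\Pi_U$ be the orthogonal projection onto $U$, and put
$$s_i=\mathrm{dist}(x_i,U),\qquad\mu_i=\langle\Pi_Ug,x_i\rangle.$$
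If some index satisfies
$$s_i>\tau\quad\text{and}\quad|\mu_i|\le Ls_i,$$
take the least such index, reveal $g_i$, and enlarge $U$ to contain $x_i$. Otherwise stop and set $U_L(g)=U$. The number of steps is $\dim U_L(g)\le n$.

Each choice depends only on values already revealed. By induction, given these values, the component of $g$ orthogonal to $U$ is standard Gaussian in the orthogonal complement of $U$ within the span of the inputs. In particular, $g_i$ is conditionally normal with mean $\mu_i$ and standard deviation $s_i$.

**The distances.** At termination, every index with $s_i>\tau$ has $|\mu_i|>Ls_i$. For such an index, $|g_i|\ge Ls_i/2$ except with conditional probability at most $2e^{-L^2/8}\le2n^{-8}$. A union bound proves (4).

**An entropy inequality.** Suppose that information is revealed along a filtration $(\mathcal G_t)$, and that a label vector $Y'$ has entropy $H$. Suppose also that step $t$ determines the label $Y'_{i_t}$, where $i_t$ is $\mathcal G_{t-1}$-measurable. The chain rule, and the fact that conditioning reduces entropy, give
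$$\mathrm{Ent}(Y'\mid\mathcal G_{t-1})\ge\mathrm{Ent}(Y'_{i_t}\mid\mathcal G_{t-1})+\mathrm{Ent}(Y'\mid\mathcal G_t).$$
Steps after termination reveal nothing and contribute zero.

Call a step *uncertain* if, given $\mathcal G_{t-1}$, its label is the sign of a non-degenerate normal variable whose mean is within one standard deviation of zero. Such a label has entropy at least an absolute constant. Summing over $t$ gives
$$\mathbb E[\text{number of uncertain steps}]\lesssim H.\tag{16}$$

From now on, $s$ and $\mu$ denote the values of $s_i$ and $\mu_i$ for the index selected at a step.

**Steps with $s\ge1/L$.** Reveal the $g_i$ along any fixed sequence of indices with linearly independent inputs. The successive distances $s$ are then deterministic, and $\mu$ is centred normal with variance at most one. Each step is therefore uncertain with probability at least $cs$. By (16), $\sum s\lesssim H$.

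This is a deterministic inequality valid for every such sequence, so it holds for the sequence that our procedure selects. There are consequently $O(LH)$ steps with $s\ge1/L$.

**Steps with $s<1/L$.** Assign each such step to the number $\delta\in\{1/2,1/4,\dots\}$ with $\delta\le Ls<2\delta$. Since $s>\tau$, only $O(\ln n)$ values of $\delta$ occur. Fix one of them.

Let $g'$ be an independent copy of $g$ and put $\rho=\sqrt{1-\delta^2}$. Let $Y'$ be the labels given by the target $\rho g+\delta g'$. This target is standard Gaussian, so $Y'$ has entropy $H$.

Reveal $g'$ at the outset, and then run the original procedure on $g$. A step that selects $x_i$ determines $Y'_i$. It is uncertain if
$$|\rho\mu+\delta\langle g',x_i\rangle|\le\rho s.$$
The procedure does not use $g'$, so $\langle g',x_i\rangle$ is standard normal given the revealed values of $g$.

For a step assigned to $\delta$, we have $|\mu|\le2\delta$ and $\delta/L\le s\le2\delta$. The displayed condition then asks $\langle g',x_i\rangle$ to lie in an interval contained in $[-4,4]$ and of length at least $\sqrt3/L$. This has probability at least $c/L$.

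By (16), the expected number of steps assigned to $\delta$ is $O(LH)$. Summing over $\delta$ proves the lemma. □

### B.2 Errors on the Three Modules

We prove Lemma 4. Write $w_\xi=\langle w,\xi\rangle$, and similarly for other vectors and directions. Since the module is orthogonal to the other inputs, only its own examples contribute to these coordinates in (2).

**The clusters.** Call a cluster *exposed* if all its $M$ points have label $+1$ and at most $M/2$ training examples fall in it.

Suppose $0\le g_\xi\le2$. The first condition holds when $g_v\ge4$ and $\max_j|g_{e_j}|<M$. This event has probability at least $c$. It is independent of the inputs and of the coordinates of $g$ in the span of the ring or double ring. The second condition has probability at least $1/2$, because the expected number of examples in the cluster is at most $M/4$.

For each type we shall impose a condition on those coordinates of $g$ that has probability at least $c$ and implies $0\le g_\xi\le2$. Given these coordinates, we shall impose a condition on the inputs that has probability at least $3/4$. For each cluster, it follows that with probability at least $c$ both conditions hold and the cluster is exposed.

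Consider an exposed cluster and any margin machine. Let $A_c$ be the sum of the coefficients of the examples in the cluster, so that $0\le w_v\le A_c$. All unobserved points of the cluster have the same score
$$f=\sqrt{1-M^{-2}}\,(w_v-w_\xi)/\sqrt2.$$
If $f<0$, at least half of the cluster is misclassified. We then say that the cluster is *lost*. It contributes at least $M/(32N)$ to the error conditional on the module.

Suppose instead that $f\ge0$ and $w_\xi>0$. Then $A_c\ge w_\xi$. Let $\alpha_*$ be the largest coefficient in the cluster and $t_*$ the corresponding margin. Since $t_*\ge f+\alpha_*/M^2$, we obtain
$$A_c\ge w_\xi,\qquad\alpha_*\ge A_c/M,\qquad t_*\ge A_c/M^3.\tag{17}$$
For an SVM, $t_*\le1$. Therefore
$$\text{an SVM with }w_\xi>M^3\text{ loses every exposed cluster.}\tag{18}$$

**Coordinates on the double ring.** For types I and II, require that $1\le g_\xi\le2$ and that the projection of $g$ onto the span of $\xi_1,\xi_2$ has length in $[1/2,1]$. Rotate this plane so that the projection points along $\xi_1$. A point with coordinates $(u_1,u_2,\sigma\delta)$ then has label
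$$y=\mathrm{sign}(u_1+\nu\sigma\delta),\qquad\text{where }1\le\nu\le4.$$

**Type I.** A point with $|u_1|<\delta$ has label $\sigma$, so its signed vector is $z=(\sigma u_1,\sigma u_2,\delta)$. For each open quadrant of the plane, the expected number of these signed examples that project into it is at least $N\delta/(4\pi)\ge K/(8\pi)$. With probability at least $3/4$, all four quadrants are hit.

The origin is then in the convex hull of the projections. Hence $\delta\xi$ is a convex combination of signed examples. The hard margin constraints give $w_\xi\ge1/\delta=2M^3$, and by (18) every exposed cluster is lost.

The expected number of lost clusters is thus at least $cB'$. This number never exceeds $B'$, so it is at least $cB'/2$ with probability at least $c/2$. Since $M/N\gtrsim N^{-2/3}$, the assertion follows.

**Type II.** Let $n_{\rm in}$ count the examples on the double ring with $|u_1|\le24\delta$. Let $n_{\rm out}$ count those with $24\delta<|u_1|\le240\delta$. The density of $|u_1|$ is increasing, so $\mathbb En_{\rm out}\ge9\,\mathbb En_{\rm in}$. Also $\mathbb En_{\rm in}\gtrsim N\delta\gtrsim N^{1/4}$. For large $N$, Chebyshev's inequality shows that
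$$n_{\rm out}\ge\max(1,3n_{\rm in})\tag{19}$$
with probability at least $3/4$.

Assume (19) and that the cluster is exposed. Consider any SVM. If its error conditional on the double ring exceeds $\delta/(8\pi)$, the required bound holds. We show that otherwise it loses the cluster.

Let $r$ be the length of the projection of $w$ onto the span of $\xi_1,\xi_2$. On each of the two circles, the sets labelled positive by $w$ and by $g$ differ in angular length at most $\delta/2$. In particular $r>0$, and both sets are proper arcs. Their centres differ by at most $\delta/4$, and so do their half-lengths. The half-lengths are
$$\frac\pi2+\sigma\arcsin\frac{\delta w_\xi}{r\sqrt{1-\delta^2}}\qquad\text{and}\qquad\frac\pi2+\sigma\arcsin\frac{\delta\nu}{\sqrt{1-\delta^2}}.$$
The second arcsine lies in $[\delta,5\delta]$. Consequently
$$r/2\le w_\xi\le6r,\qquad|\langle w,x\rangle|\le r(|u_1|+7\delta)\ \text{ on the double ring}.\tag{20}$$

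Suppose that $r\le1/(500\delta)$. Then all examples with $|u_1|\le240\delta$ have $|t_i|\le1/2$. For $\lambda=0$ this contradicts (19). For $\lambda>0$, their coefficients lie in $[1/(2\lambda),3/(2\lambda)]$.

Let $A_r$ be the sum of the coefficients on the double ring. By (19), the examples with $|u_1|>24\delta$ carry at least half of $A_r$. Every example on the double ring satisfies $yu_1\ge|u_1|-8\delta$. Thus
$$r\ge w_{\xi_1}\ge12\delta A_r-8\delta A_r=4\delta A_r.$$
The exposed cluster makes a non-positive contribution to $w_\xi$. Hence $w_\xi\le\delta A_r\le r/4$, contradicting (20).

It follows that $r>1/(500\delta)$, and so $w_\xi>1/(1000\delta)=M^3$. By (18) the cluster is lost. Both $\delta$ and $M/N$ are of order $N^{-3/4}$, which proves the assertion.

**Type III.** Let $e$ be the unit vector along the projection of $g$ onto the plane of the ring. Require that $0<g_\xi\le2$ and that $e$ is within angle $\pi/6$ of $\xi$.

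Divide the ring into $200M^3$ equal arcs, called cells. Each cell has an expected number of examples of at least $N/(400M^3)$. By Chebyshev's inequality and a union bound, every cell contains at least $N/(800M^3)$ examples, except with probability at most $320000M^6/N<1/4$.

Assume these counts hold and that the cluster is exposed. Suppose that some margin machine has error at most $1/6$ conditional on the ring and does not lose the cluster. We derive a contradiction.

Let $r$ be the length of the projection of $w$ onto the plane of the ring. This projection is non-zero and within angle $\pi/6$ of $e$. Hence $w_\xi\ge r/2>0$, and (17) gives
$$r\le2A_c,\qquad t_*\ge r/(2M^3).$$

Take the open arc of length $M^{-3}$ centred at a zero of $\langle w,x\rangle$ on the ring. Every example in it has margin less than $t_*$. By (2) and (17), each has coefficient at least $A_c/M$.

Remove from this arc the points within angle $1/(4M^3)$ of a zero of $\langle e,x\rangle$. What remains contains an arc of length $1/(4M^3)$, and therefore a whole cell. On that cell, $|\langle e,x\rangle|\ge1/(8M^3)$. Every ring example has $\langle e,z_i\rangle=|\langle e,x_i\rangle|\ge0$. It follows that
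$$\sum_{i\in\text{ring}}\alpha_i\langle e,z_i\rangle\ge\frac N{800M^3}\cdot\frac{A_c}M\cdot\frac1{8M^3}\ge\frac{K}{6400}A_c>3A_c.$$

By (2), the same sum equals $\langle w,e\rangle$ minus the contribution of the cluster. It is therefore at most $r+A_c\le3A_c$, a contradiction.

Every margin machine thus has conditional error at least $\min(1/12,M/(32N))\gtrsim N^{-6/7}$. This completes the proof of Lemma 4. □
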